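# One-sided saddle problems over product polytopes: the optimal rate is $n^{-3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider saddle problems $\min_x\max_y\langle Kx,y\rangle+f_{\mathcal P}(x)-h^*(y)$ in which a polytope $\mathcal P$ is accessed through a linear minimization oracle ($\mathtt{lmo}$) and $h^*$ through its proximal map. For general $f$ and $h^*$, Kolmogorov and Pock obtained accuracy $O(1/n)$ from $O(n\log n)$ calls to $\mathtt{lmo}$. Let $\mathcal P$ be a product of $m\ge1$ polytopes in $\mathbb R^k$, as it is in Lagrangian relaxation. We obtain accuracy $O(k^{7/2}GD/n^{3/2})$ from $O(k^3n\log(2kn))$ calls. Here $D$ is the Euclidean diameter of $\mathcal P$ and $G$ bounds the Euclidean norm of the primal gradient of the Lagrangian. The hidden constants are absolute, so neither $m$ nor any condition number of $\mathcal P$ appears. We prove that the exponent $3/2$ is optimal, even for randomized algorithms and $k=O(\log n)$. More generally, if the block gradients are bounded in $\ell_p$ with $2\le p\le\infty$, the optimal exponent is $2-1/p$.

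## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=\langle Kx,y\rangle+f_{\mathcal P}(x)-h^*(y),\tag{1}$$
where $\mathcal X=(\mathbb R^k)^m$ and $\mathcal Y$ are Euclidean spaces and $K$ is linear with norm $L_K$. We work with the oracles of Kolmogorov and Pock [1].

- We have $f_{\mathcal P}=f+\delta_{\mathcal P}$, where $f$ is convex with an $L_f$-Lipschitz gradient and $\delta_{\mathcal P}$ is the indicator of a polytope. The polytope is available through $\mathtt{lmo}(g)\in\arg\min_{x\in\mathcal P}\langle g,x\rangle$.
- The function $h^*$ is proper, closed and convex, and $\mathtt{prox}_{\gamma h^*}$ can be evaluated for every $\gamma>0$.

We write $\mathcal P=\mathcal P_1\times\dots\times\mathcal P_m$ with *blocks* $\mathcal P_i\subset\mathbb R^k$. Smaller blocks are padded with zeros, and $m=1$ covers an arbitrary polytope. One call to $\mathtt{lmo}$ answers one query in each block. We are given positive numbers $D_i\ge\operatorname{diam}\mathcal P_i$ and put $D^2=\sum_iD_i^2$.

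Taking $K=A$ and $h^*(y)=\langle b,y\rangle$ gives the constrained problem
$$\min\{f_{\mathcal P}(x)\mid Ax=b\}.\tag{2}$$

**Primal and dual problems.** Let $F(x)=\sup_y\mathcal L(x,y)$ and $H(y)=\min_x\mathcal L(x,y)$. As in [1], a saddle point $(x^\star,y^\star)$ is assumed to exist.

**Contributions.** After $O(n\log n)$ calls to $\mathtt{lmo}$, the methods of [1] have dual error $O(1/n)$ in general. The error is $O(1/n^2)$ if $f$ is quadratic, $h^*$ is the indicator of an affine set and $-H$ is coercive. The hidden constants involve the linear convergence rate of a Frank-Wolfe method on $\mathcal P$. Our results hold for all $f$, $K$ and $h^*$ as above.

- Let $G\ge\max_{x\in\mathcal P}\|\nabla f(x)+K^*y^\star\|$. With $O(k^3n\log(2kn))$ calls we reach dual error $O(k^{7/2}GD/n^{3/2})$. Analogous bounds hold for the primal gap and for the infeasibility in (2) (Corollary 3).
- No algorithm achieves $k^{O(1)}GD/n^{3/2+c}$ with $c>0$ (Theorem 5).
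- Both statements extend to $\ell_p$ bounds on the block gradients, with exponent $2-1/p$. At $p=\infty$, given such a bound, we recover the $O(1/n^2)$ rate of [1] without its three hypotheses.

Thus the number of calls needed for accuracy $\varepsilon$, uniformly in $m$, is $(GD/\varepsilon)^{2/3}$ up to logarithms and powers of $k$. The best earlier bound in these parameters that we know of is of order $GD/\varepsilon$. The number of gradient and $\mathtt{prox}$ evaluations remains $\tilde O(1/\varepsilon)$.

### 1.1 Motivating example

Consider minimizing $\sum_{i=1}^mf_i(X_{A_i})$ over Boolean vectors $X$, where each term depends on a set $A_i$ of variables. Its Lagrangian relaxation is an instance of (1) [1, Section 1.1]. Block $\mathcal P_i$ is the convex hull of the graph of $f_i$, so $k=1+\max_i|A_i|$. A call to $\mathtt{lmo}$ solves every subproblem once, and this can be done in parallel.

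The $i$-th block of $\nabla f+K^*y$ is $(y_i,1)$, so we may take $G^2=m+\|y^\star\|^2$. If the finite values of the $f_i$ lie in $[0,1]$, we may take $D^2=km$. The dual error *per subproblem* is then $O(k^4\sqrt{1+\|y^\star\|^2/m}\,/\,n^{3/2})$. Only the mean square of the multipliers enters, so a few very large multipliers do no harm. The bound is useful when there are many subproblems of moderate size.

### 1.2 Related work

For general sets, $O((GD/\varepsilon)^2)$ calls to $\mathtt{lmo}$ suffice [2], and in high dimension conditional gradient methods need that many [3]. The paper [2] also gives a method with $O(GD/\varepsilon)$ projections. Computing these block by block with cutting planes takes $\tilde O(kGD/\varepsilon)$ calls, which is the benchmark mentioned above. The recent one-sided methods of [4] allow non-bilinear coupling but are slower than those of [1] on (1). For (2), linear or nearly linear convergence is known under further assumptions on $f$, with constants that depend on error bounds [5, 6].

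Cutting-plane methods converge linearly, at a rate governed by the total dimension $d=km$. For example, Halbey, Welzel and Pokutta [7] use $O(d^2\log(GD/\varepsilon))$ calls. For sums of low-dimensional functions, Dong et al. [8] use $O(d\log(d/\varepsilon))$ sequential queries to individual terms, and they also discuss interior-point schemes with $\tilde O(\sqrt d)$ iterations. Such methods are preferable for a fixed problem as $\varepsilon\to0$, or when single-block queries are counted. Their bounds on the number of full calls grow with $m$.

Several of our tools are borrowed. The block step uses accuracy certificates [9], shallow-cut rounding [10] and barycentric spanners [11]. Zhu, Foster, Langford and Mineiro [12] introduced, for contextual bandits, the spanner of gap-rescaled points with inverse-gap weights and the grid search that computes it. The outer method combines estimate sequences [13] with Douglas-Rachford-type steps in a non-Euclidean metric (cf. [14]). Second moments serve as curvature, as in the online Newton step [15]. The lower bound hides information behind a known convex set, following [16, 17].

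### 1.3 Notation and organization of the paper

We write $\|z\|_W^2=\langle z,Wz\rangle$ and $(s)_+=\max\{s,0\}$, and $\mathbb B$ is the unit ball of $\mathbb R^k$. Points returned by $\mathtt{lmo}$ are *atoms*. Arithmetic is exact. So are explicit convex minimizations within a single block, which use no oracle.

Section 2 describes the step that calls $\mathtt{lmo}$. Section 3 contains the algorithm and its guarantees, and Section 4 the lower bound. Appendix A collects standard tools, and the longer proofs are in Appendices B–D.

## 2 The block step

In this section $P\subset\mathbb R^k$ is one block, normalized so that $0\in P$ and $\operatorname{diam}P\le1$. Put $\mathtt{gap}(x;g)=\langle g,x\rangle-\min_{v\in P}\langle g,v\rangle$.

A point $u\in P$ is the projection of $w$ in the norm $\|\cdot\|_{W^{-1}}$ exactly when $u-Wg=w$ and $\mathtt{gap}(u;g)=0$ for some $g$. We compute an approximate projection and represent it as the mean of a well-spread distribution.

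**Lemma 1.** *Let $w\in\mathbb R^k$, $R>0$ and $\Theta\ge2k$. Suppose that $\Theta^{-1}\le\delta/R\le\Theta$ and $\Theta^{-1}I\preceq RW\preceq\Theta I$. There is a procedure $\mathtt{BlockStep}(W,w,R,\delta)$ that makes $O(k^3\log\Theta)$ calls to $\mathtt{lmo}$ and returns a vector $g$, an atom $v$ and a distribution $\pi$ on atoms, with the following properties. For the mean $u$ of $\pi$ and $\Sigma=\operatorname{Cov}(\pi)+(\delta/R)I$,*
$$\mathtt{gap}(u;g)+\tfrac12\|u-Wg-w\|^2_{W^{-1}}\le3\delta,\tag{3}$$
$$\frac{\delta}{512k^{7/2}}\|x-v\|^2_{\Sigma^{-1}}\le\mathtt{gap}(x;g)+\delta\qquad\forall x\in P.\tag{4}$$

Inequality (4) supplies primal curvature of order $\delta\Sigma^{-1}/k^{7/2}$. Dual curvature comes from the convex function
$$q(g')=\tfrac12\,\mathbb E_{z\sim\pi}\Big[\sqrt{R^2+\langle g',z-u\rangle^2}-R\Big]+\frac{\delta}{R^2}\|g'\|^2 ,\tag{5}$$
whose Hessian is of order $\Sigma/R$ when $\|g'\|=O(R)$. The product of the two curvatures does not depend on $\Sigma$, and this is the source of the acceleration.

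The first term of (5) is at most $\frac12\mathbb E|\langle g',z-u\rangle|=\mathbb E(\langle g',u-z\rangle)_+$. So for every finite set $S$ containing the support of $\pi$,
$$0\le q(g')\le\langle g',u\rangle-\min_{z\in S}\langle g',z\rangle+\frac{\delta}{R^2}\|g'\|^2\qquad\forall g'.\tag{6}$$

## 3 A variable-metric primal-dual algorithm

Fix an atom $x^0\in\mathcal P$ and substitute $x^0_i+D_ix_i$ for $x_i$, absorbing $\langle Kx^0,y\rangle$ into $h^*$. Every block is then normalized as in Section 2, and the $i$-th block of a gradient is multiplied by $D_i$. The algorithm and Appendix C use these coordinates. Theorem 2, Corollary 3 and Proposition 4 are stated in the original ones.

Given $n\ge1$ and parameters $\mu,\gamma>0$, set
$$\kappa=45\cdot512\,k^{7/2},\qquad a_t=(t+8)^2,\qquad\gamma_t=\gamma a_t/n,\qquad\eta=320\kappa(n+8),$$
$$M_i=\mu D_i^2,\qquad\omega_i(g)=(\|g\|-M_i)_+^2/M_i .$$
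Each block keeps two convex functions $\Phi_t,\Psi_t$, their minimizers $\bar x_t,\bar g_t$, a matrix $C_t$ and a radius $R_t$. The radius is the block's running estimate of the size of its own gradient. The block index is omitted in steps that are done blockwise.

**Algorithm 1.** Choose $y_0\in\mathcal Y$. In each block set $\bar x_0=\bar g_0=0$, $R_{-1}=R_0=M$, $C_0=128M^2I$ and
$$\Phi_0(x)=128M\|x\|^2,\qquad\Psi_0(g)=128\|g\|^2/M+9\eta\,\omega(g).$$
For $t=1,\dots,n$ do the following.

1. In each block set
$$\theta_t=\frac4{t+8}+3\,\frac{R_{t-1}-R_{t-2}}{R_{t-1}},\qquad\delta_t=\kappa R_{t-1}\theta_t^2,\qquad W_t=\frac{C_{t-1}}{a_tR_{t-1}^3}.$$
Call $\mathtt{BlockStep}(W_t,\bar x_{t-1}-W_t\bar g_{t-1},R_{t-1},\delta_t)$ to get $g_t,v_t,u_t,\Sigma_t$ and the function $q_t$ of (5).

2. Let $\Delta_t$ be the sum of $\delta_t$ over the blocks, and regard $W_t$ as block diagonal. Find $x_t\in\mathbb B^m$ and a vector $\nu_t$ in the normal cone of $\mathbb B^m$ at $x_t$ such that
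$$y_t=\mathtt{prox}_{\gamma_th^*}(y_{t-1}+\gamma_tKx_t),\qquad d_t=\nabla f(x_t)+K^*y_t+\nu_t$$
satisfy
$$\tfrac12\|x_t+W_td_t-\bar x_{t-1}-W_t\bar g_{t-1}\|^2_{W_t^{-1}}\le\Delta_t.\tag{7}$$

3. In each block set $C_t=C_{t-1}+a_tR_{t-1}^2\Sigma_t/45$ and
$$\Phi_t(x)=\Phi_{t-1}(x)+a_t\Big[\langle g_t,u_t-x\rangle+\langle d_t,x-x_t\rangle+\tfrac{45\delta_t}{\kappa}\|x-v_t\|^2_{\Sigma_t^{-1}}\Big],$$
$$\Psi_t(g)=\Psi_{t-1}(g)+a_t\big[\langle g,x_t-u_t\rangle+q_t(g)\big]+\eta\,\omega(g),$$
$$\bar x_t=\arg\min_{\mathbb B}\Phi_t,\qquad\bar g_t=\arg\min_{\mathbb R^k}\Psi_t,\qquad R_t=\max\{R_{t-1},\|\bar g_t\|\}.$$

Let $T=\sum_{t=1}^na_t$ and $(x^e_n,y^e_n)=\sum_ta_t(x_t,y_t)/T$. Let $S_i$ be the set of atoms found in block $i$, and let $S=\prod_iS_i$. Output $y_n^e$ and the Euclidean projection $\hat x_n$ of $x_n^e$ onto $\operatorname{conv}S$.

When a radius grows, the block loses dual curvature. The second term of $\theta_t$ restores it by relaxing the tolerance, and the regularizer $\omega$ pays for the additional error.

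**Theorem 2.** *Algorithm 1 makes $O(k^3n\log(2kn))$ calls to $\mathtt{lmo}$. There is an absolute constant $C$ such that, for all $x\in\mathcal P$ and $y\in\operatorname{dom}h^*$,*
$$\mathcal L(\hat x_n,y)-\mathcal L(x,y_n^e)\le Ck^{7/2}\left[\frac{\mu D^2}{n^2}+\frac1{\mu n}\sum_{i=1}^m\big(\|\hat g_i\|-\mu D_i\big)_+^2\right]+\frac{3\|y-y_0\|^2}{2\gamma n^2},$$
*where $\hat g=\nabla f(\hat x_n)+K^*y$.*

### 3.1 Overall algorithm

We still have to choose $\mu$ and $\gamma$ and to implement step 2. For $2\le p<\infty$ define
$$|g|_p=D\Big(\sum_i\frac{D_i^2}{D^2}\Big(\frac{\|g_i\|}{D_i}\Big)^p\Big)^{1/p},\qquad|g|_\infty=D\max_i\frac{\|g_i\|}{D_i}.$$
Note that $|g|_2=\|g\|$. The case $p=2$ of the next statement is our main result.

**Corollary 3.** *Let $2\le p\le\infty$, $Y\subseteq\operatorname{dom}h^*$ and $G,D_Y>0$. Suppose that $|\nabla f(x)+K^*y|_p\le G$ and $\|y-y_0\|\le D_Y$ for all $x\in\mathcal P$ and $y\in Y$. Take $\mu=n^{1/p}G/D$ and $\gamma=D_Y^2/(\mu D^2)$. Then*
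$$\sup_{y\in Y}\mathcal L(\hat x_n,y)-H(y_n^e)\le\varepsilon_n:=(2C+2)\,k^{7/2}\,\frac{GD}{n^{2-1/p}}.$$
*In particular:*

*(a) If $y^\star\in Y$, then $H(y^\star)-H(y_n^e)\le\varepsilon_n$.*

*(b) If $Y=\operatorname{dom}h^*$, then $F(\hat x_n)-H(y_n^e)\le\varepsilon_n$.*

*(c) In problem (2), let $y_0=0$ and let $Y$ be the ball of radius $D_Y\ge2\|y^\star\|$ about $0$. Then $f(\hat x_n)-f(x^\star)\le\varepsilon_n$ and $\|A\hat x_n-b\|\le2\varepsilon_n/D_Y$.*

*Proof.* For $p=\infty$ the sum in Theorem 2 vanishes. For $p<\infty$, the inequality $(s-\mu)_+^2\le s^p\mu^{2-p}$ with $s=\|\hat g_i\|/D_i$ bounds the sum by $D^2(G/D)^p\mu^{2-p}=\mu^2D^2/n$. In both cases the bracket is at most $2\mu D^2/n^2$, and so is the last term. This proves the displayed bound and (b). Part (a) follows from $\mathcal L(\hat x_n,y^\star)\ge H(y^\star)$.

In (c), weak duality gives $f(\hat x_n)-f(x^\star)+D_Y\|A\hat x_n-b\|\le\varepsilon_n$. Combine this with the saddle inequality $f(\hat x_n)-f(x^\star)\ge-\|y^\star\|\,\|A\hat x_n-b\|$. ∎

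For $p=2$ and $\varepsilon\le GD$, accuracy $\varepsilon$ therefore takes $O\big(k^{16/3}(GD/\varepsilon)^{2/3}\log(2kGD/\varepsilon)\big)$ calls.

**Remark 1.** For $p=2$ the rate does not require knowing $G$ or $D_Y$. With $\mu=\mu_0\sqrt n$ and $\gamma=\gamma_0/\sqrt n$ for any $\mu_0,\gamma_0>0$, Theorem 2 gives error $O\big(k^{7/2}(\mu_0D^2+G^2/\mu_0)+D_Y^2/\gamma_0\big)/n^{3/2}$.

**Proposition 4.** *Step 2 can be done with $O(\sqrt\chi\log(2n\chi))$ evaluations of $\nabla f$, $K$, $K^*$ and $\mathtt{prox}$, where $\chi=1+O(\kappa n(L_f+\gamma nL_K^2)/\mu)$. With the parameters of Corollary 3, the total over all iterations is*
$$\tilde O\big(n+k^{O(1)}(L_fD^2+L_KDD_Y)/\varepsilon_n\big).$$

*Proof.* The function $x\mapsto\max_y[\langle Kx,y\rangle-h^*(y)-\|y-y_{t-1}\|^2/(2\gamma_t)]$ is convex. Its gradient is $K^*\mathtt{prox}_{\gamma_th^*}(y_{t-1}+\gamma_tKx)$, which is $\gamma_tL_K^2$-Lipschitz in the original coordinates [1, Lemma 9]. Add to it $f(x)+\frac12\|x-\bar x_{t-1}-W_t\bar g_{t-1}\|^2_{W_t^{-1}}$ and the indicator of $\mathbb B^m$. Condition (7) says that the sum has a subgradient at $x_t$ of $W_t$-norm at most $\sqrt{2\Delta_t}$.

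Work in the norm $\|\cdot\|_{W_t^{-1}}$. The smooth part is $1$-strongly convex, and it is $\chi$-smooth by Lemma 10(c) below. By the same lemma, $\mathbb B^m$ has squared diameter at most $a_t^2\Delta_t$. The accelerated projected gradient method [13] reduces the distance to the minimizer by a factor $\epsilon$ in $O(\sqrt\chi\log(2\chi/\epsilon))$ steps. One more projected gradient step produces a subgradient whose norm is $O(\chi)$ times that distance. This proves the first claim. The second follows by multiplying by $n$ and substituting $n^2/\mu=O(\kappa D^2/\varepsilon_n)$. ∎

The algorithm forms no linear system involving $K$. All metrics are block diagonal with $k\times k$ blocks.

## 4 A matching lower bound

In the next theorem the algorithm knows $f$, $K$ and $h^*$ completely and has unlimited computing power. Its output need not be a combination of atoms.

**Theorem 5.** *For every $n\ge2$ there are $k=O(\log n)$, $m=O(n^4\log n)$, a polytope $Y$ and a finite family of products $\mathcal P$, each with a fixed $\mathtt{lmo}$ and with $D_i=4$, for which the following holds. Let $f=0$, $K=I$, $h^*=\delta_Y$, $2\le p\le\infty$ and $G=\max_{y\in Y}|y|_p$. Consider any randomized algorithm that makes at most $n$ calls to $\mathtt{lmo}$ and outputs a point $y$. On some member of the family, with probability at least $3/8$,*
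$$H(y^\star)-H(y)\ge\frac{GD}{640\,(n+2)^{2-1/p}}.$$
*The same is true of $F(x)-F(x^\star)$ for algorithms that output a point $x$.*

Since $k=O(\log n)$, this matches Corollary 3 up to logarithmic factors.

## 5 Conclusion

For problem (1) over a product of polytopes, we have determined the best rate in $\mathtt{lmo}$ calls that is uniform in the number of blocks and polynomial in their dimension. In terms of the Euclidean quantities $G$ and $D$ it is $n^{-3/2}$, which improves the general $O(1/n)$ rate of [1]. We have not optimized the powers of $k$, and we have not tested the method numerically. Its use on large subproblems, such as the long chains in the experiments of [1], would require a cheaper block step.

## A Some results from convex optimization

**Ellipsoid cuts** [10, Section 3.3]. Let $E=c+\Gamma\mathbb B$ be an ellipsoid, and take a halfspace whose boundary meets $c+\frac1{2k}\Gamma\mathbb B$. Their intersection lies in an explicit ellipsoid whose volume, relative to that of $E$, is at most
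$$\Big(\frac{k^2-1/4}{k^2-1}\Big)^{(k-1)/2}\frac{k+1/2}{k+1}\le e^{-1/(8k+8)}.\tag{8}$$
For $k=1$ the first factor is omitted.

**A matrix inequality.** Let $B,B',C,C'\succ0$ and $\beta,\beta'\ge0$. Then
$$B\succeq\beta^2C^{-1},\quad B'\succeq\beta'^2C'^{-1}\quad\Longrightarrow\quad B+B'\succeq(\beta+\beta')^2(C+C')^{-1}.\tag{9}$$
Indeed, $B\succeq\beta^2C^{-1}$ means that $\begin{pmatrix}B&\beta I\\ \beta I&C\end{pmatrix}\succeq0$, and this property is preserved by sums.

**Spanners.** We need the construction of [11] with an inexact oracle.

**Lemma 6.** *Let $Z$ be a compact set spanning $\mathbb R^k$. Suppose that for any $e\ne0$ an oracle returns $z\in Z$ with $\langle e,z\rangle^2\ge\frac12\max_{z'\in Z}\langle e,z'\rangle^2$. Then $O(k^2\log2k)$ queries yield a basis $z_1,\dots,z_k$ of oracle answers in which every point of $Z$ has coordinates of absolute value at most $\sqrt8$.*

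*Proof.* For $j=1,\dots,k$, query a vector $e_j\neq0$ orthogonal to $z_1,\dots,z_{j-1}$ and call the answer $z_j$. Put $\tau_j=\max_Z|\langle e_j,\cdot\rangle|$. The matrix $(\langle e_i,z_j\rangle)$ is triangular, with determinant at least $2^{-k/2}\prod_j\tau_j$ in absolute value. For any other $k$ points of $Z$ the corresponding determinant is at most $k!\prod_j\tau_j$. So $|\det(z_1,\dots,z_k)|$ is within a factor $2^{k/2}k!$ of its maximum.

Now query the $k$ coordinate functionals of the current basis. If the answer to the $j$-th has $j$-th coordinate larger than $2$ in absolute value, substitute it for $z_j$ and repeat. Each substitution at least doubles the determinant, so there are $O(k\log2k)$ of them. At the end all coordinates on $Z$ are bounded by $2\sqrt2$. ∎

## B The block step: proof of Lemma 1

Replacing $g,W,\delta$ by $g/R,RW,\delta/R$, we may assume that $R=1$.

### B.1 Proof preliminaries

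Define
$$J_z(g)=\tfrac12\|g\|_W^2+\langle g,w-z\rangle,\qquad J(g)=\max_{z\in P}J_z(g),\qquad J^\star=\min J.$$
The maximum is attained at $z=\mathtt{lmo}(g)$. For $u\in P$,
$$J(g)-\min J_u=\mathtt{gap}(u;g)+\tfrac12\|u-Wg-w\|_{W^{-1}}^2.\tag{10}$$

Let $\psi$ be a maximum of finitely many functions $J_z+\text{const}$ with $z\in P$; the function $J$ is an example. Its minimizer is $g^\circ=W^{-1}(\bar u-w)$, where $\bar u$ is a convex combination of the points $z$ that are active at $g^\circ$. Since $\nabla J_z(g^\circ)=\bar u-z$ has norm at most $1$,
$$\|\xi\|^2/(2\Theta)\le\psi(g^\circ+\xi)-\psi(g^\circ)\le\|\xi\|+\Theta\|\xi\|^2/2.$$
Let $E_0$ be the ball of radius $3\Theta$ about $-W^{-1}w$. Then
$$g^\circ+\tfrac1{4\Theta}\mathbb B\ \subseteq\ \{\psi\le\min\psi+\delta/2\}\ \subseteq\ \{\psi\le\min\psi+\delta\}\ \subseteq\ E_0.\tag{11}$$
By (8), a sequence of cuts that starts from $E_0$ and retains a ball of radius $1/(4\Theta)$ has length $O(k^2\log\Theta)$.

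The next lemma is an accuracy certificate in the sense of [9].

**Lemma 7.** *Let $U:\mathbb R^k\to P$ be any map. After evaluating it at $O(k^2\log\Theta)$ points $g^j$, one can find a convex combination $\bar u$ of the values $u^j=U(g^j)$ with $\min J_{\bar u}\ge\min_jJ_{u^j}(g^j)-\delta/2$.*

*Proof.* Start from $E_0$. At the current center $g^j$, keep the halfspace $\langle\nabla J_{u^j}(g^j),g-g^j\rangle\le0$. If this gradient vanishes, return $u^j$. After the last cut put $\psi=\max_j[J_{u^j}-J_{u^j}(g^j)]$, and take $\bar u=\sum_j\alpha_ju^j$ as above. Then
$$\min\psi=\min J_{\bar u}-\sum_j\alpha_jJ_{u^j}(g^j).$$
If $\min\psi<-\delta/2$, then $\psi<0$ on the small ball in (11). By convexity that ball survives every cut, which is impossible after $O(k^2\log\Theta)$ cuts. ∎

**Lemma 8.** *With $O(k^3\log\Theta)$ calls one can find $g$ such that $J(g)\le J^\star+2\delta$ and the following holds. Put $\rho=2k^{3/2}$, $s(z)=\mathtt{gap}(z;g)+\delta$ and $\tau(g')=\max\{1,(J(g')-J^\star)/\delta\}$. Then*
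$$J_z(g')\ge J^\star-4\rho\,\tau(g')\,s(z)\qquad\forall z\in P,\ g'\in\mathbb R^k.\tag{12}$$

*Proof.* Lemma 7 with $U=\mathtt{lmo}$ gives a number $\bar J=\min_jJ(g^j)\in[J^\star,J^\star+\delta]$. Restart from $E_0$. Given the current ellipsoid $c+\Gamma\mathbb B$, evaluate $J$ at the $2k$ points $c\pm\Gamma_j/(2k)$, where $\Gamma_j$ are the columns of $\Gamma$. If some value exceeds $\bar J+\delta$, cut with a subgradient at that point and repeat. Every cut retains $Q=\{J\le J^\star+\delta\}$, so by (11) the process stops after $O(k^2\log\Theta)$ cuts.

Let $g$ be the final center. Then $Q\subseteq g+\Gamma\mathbb B$. Moreover $J\le J^\star+2\delta$ on the convex hull of the test points, which contains $g+\Gamma\mathbb B/\rho$.

Fix $g'$, write $\tau=\tau(g')$, and let $g^\star$ minimize $J$. The point $g''=g^\star+(g'-g^\star)/\tau$ lies in $Q$. Hence
$$g'-g=\tau(g''-g)-(\tau-1)(g^\star-g)\in2\tau\Gamma\mathbb B.$$
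So $\tilde g=g-(g'-g)/(2\rho\tau)$ satisfies $J_z(\tilde g)\le J(\tilde g)\le J^\star+2\delta$. Also $J_z(g)\ge J^\star-\mathtt{gap}(z;g)$. Convexity gives
$$J_z(g')\ge(1+2\rho\tau)J_z(g)-2\rho\tau J_z(\tilde g)\ge J^\star-(1+2\rho\tau)\,\mathtt{gap}(z;g)-4\rho\tau\delta,$$
which implies (12). ∎

Keep this $g$, put $v=\mathtt{lmo}(g)$, and let
$$Z=\mathbb B\cup\big\{(x-v)/\sqrt{s(x)}:x\in P\big\}.$$
The following grid search is adapted from [12].

**Lemma 9.** *The oracle of Lemma 6 for $Z$ can be implemented with $O(\log\Theta)$ calls. Each answer is a unit vector or comes from an atom.*

*Proof.* Let $\|e\|=1$. The candidates are $e$ itself and the points of $Z$ given by the atoms $\mathtt{lmo}(\alpha g\pm e)$, where $\alpha$ runs over the powers of two in $[1/3,1/\delta]$. Return the best candidate.

If $\vartheta=\max_Z|\langle e,\cdot\rangle|$ equals $1$, then $e$ is optimal. Otherwise, up to the sign of $e$, some $x\in P$ has $\langle e,x-v\rangle=\vartheta\sqrt{s(x)}$ with $\vartheta>1$. Then
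$$\frac{\vartheta}{\sqrt{s(x)}}=\frac{\langle e,x-v\rangle}{s(x)}=\frac{\vartheta^2}{\langle e,x-v\rangle}\in[1,1/\delta].$$
So the grid contains $\alpha=c\vartheta/\sqrt{s(x)}$ for some $c\in[\frac13,\frac23]$. Optimality of $z=\mathtt{lmo}(\alpha g-e)$ gives
$$\langle e,z-v\rangle\ge\langle e,x-v\rangle-\alpha s(x)+\alpha s(z)=(1-c)\vartheta\sqrt{s(x)}+\frac{c\,\vartheta\,s(z)}{\sqrt{s(x)}}\ge2\sqrt{c(1-c)}\;\vartheta\sqrt{s(z)}.$$
The claim follows since $4c(1-c)\ge8/9$. ∎

### B.2 Proof of Lemma 1

Compute a basis $z_1,\dots,z_k$ by Lemmas 6 and 9. Let $\mathcal I$ be the set of indices for which $z_j=(v_j-v)/\sqrt{s(v_j)}$ comes from an atom $v_j$. Put
$$\lambda_j=\frac{\delta}{16k\rho\,s(v_j)}\quad(j\in\mathcal I),\qquad\lambda_0=1-2\sum_{j\in\mathcal I}\lambda_j\ge\frac12,$$
$$U(g')=\sum_{j\in\mathcal I}\lambda_j(v_j+v)+\lambda_0\,\mathtt{lmo}(g').$$
The function $J_z$ is affine in $z$, and $s(v)\le s(v_j)$. So (12) gives, for every $g'$ and $\tau=\tau(g')$,
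$$J_{U(g')}(g')-J^\star\ge-8\rho\tau\sum_{j\in\mathcal I}\lambda_js(v_j)+\lambda_0(\tau-1)\delta\ge-\frac{\tau\delta}2+\frac{(\tau-1)\delta}2=-\frac\delta2.$$
Lemma 7 applied to $U$ yields a point $u$ with $\min J_u\ge J^\star-\delta$. Together with (10) and $J(g)\le J^\star+2\delta$, this proves (3).

The point $u$ comes as the mean of an explicit distribution $\pi$ on atoms. For each $j\in\mathcal I$, this distribution includes mass $\lambda_j$ on $v_j$ and mass $\lambda_j$ on $v$. Hence
$$\operatorname{Cov}(\pi)\succeq\sum_{j\in\mathcal I}\frac{\lambda_j}2(v_j-v)(v_j-v)^\top=\frac\delta{32k\rho}\sum_{j\in\mathcal I}z_jz_j^\top.$$
The remaining $z_j$ are unit vectors, so $\Sigma\succeq\frac{\delta}{32k\rho}\sum_{j=1}^kz_jz_j^\top$. By Lemma 6, every $z\in Z$ satisfies
$$\|z\|^2_{\Sigma^{-1}}\le8k\cdot32k\rho/\delta=512k^{7/2}/\delta.$$
This is (4). The total number of calls is $O(k^3\log\Theta)$. ∎

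## C Analysis of Algorithm 1: proof of Theorem 2

### C.1 Proof preliminaries

Fix a block. The coefficient of $\omega$ in $\Psi_t$ is $\eta_t=\eta(t+9)$, and $\eta_{t-1}\ge320\kappa a_t$ for $t\le n$. The quadratic part of $\Phi_t$ is $\|x\|_{B_t}^2$, where
$$B_t=128MI+\sum_{s=1}^t\frac{45a_s\delta_s}\kappa\Sigma_s^{-1}.$$

The function $\varphi(g)=(\|g\|-M)_+$ is convex and nonnegative. So the Bregman divergence of $\omega=\varphi^2/M$ between $g$ and $g'$ is at least $(\varphi(g)-\varphi(g'))^2/M$. For $g'=\bar g_{t-1}$ this is at least $(\|g\|-R_{t-1})_+^2/M$. Let $\mathcal D_{t-1}(g)\ge0$ be the Bregman divergence of the convex function $\Psi_{t-1}-\eta_{t-1}\omega$ between $g$ and $\bar g_{t-1}$. Since $\nabla\Psi_{t-1}(\bar g_{t-1})=0$,
$$\Psi_{t-1}(g)-\Psi_{t-1}(\bar g_{t-1})\ge\mathcal D_{t-1}(g)+\eta_{t-1}(\|g\|-R_{t-1})_+^2/M.\tag{13}$$

**Lemma 10.** *For $1\le t\le n$ the following hold.*

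*(a) $\theta_t\le1$ and $R_t\le\frac76R_{t-1}$.*

*(b) $B_{t-1}\succeq a_tW_t^{-1}$ and $\mathcal D_{t-1}(\bar g_t)\ge a_t\|\bar g_t-\bar g_{t-1}\|^2_{W_t}$.*

*(c) $16\kappa/a_t\le\delta_t/R_{t-1}\le\kappa$ and $I/a_t\preceq R_{t-1}W_t\preceq O(\kappa t)I$.*

*Proof.* **(a)** We use induction. From $R_{t-1}\le\frac76R_{t-2}$ we get $\theta_t\le\frac49+\frac37<1$. Write $R=R_{t-1}$ and suppose that $\|\bar g_t\|=(1+\sigma)R$ with $\sigma>0$. We have
$$\|x_t-u_t\|\le2,\qquad q_t(\bar g_{t-1})\le R/2+\kappa R,\qquad q_t(\bar g_t)\ge0,\qquad\omega(\bar g_t)\ge\omega(\bar g_{t-1}).$$
So $\Psi_t(\bar g_t)\le\Psi_t(\bar g_{t-1})$, together with (13) and $R\ge M$, gives
$$320\kappa a_t\sigma^2R\le\Psi_{t-1}(\bar g_t)-\Psi_{t-1}(\bar g_{t-1})\le a_tR\,[2(2+\sigma)+\tfrac12+\kappa]\le\kappa a_tR(2+\sigma).$$
Hence $320\sigma^2\le2+\sigma$, which forces $\sigma<1/6$.

**(b)** Put $\zeta_t=a_tR_{t-1}^{3/2}$. By (a), $\zeta_t\le(9/8)^2(7/6)^{3/2}\zeta_{t-1}\le2\zeta_{t-1}$. By Bernoulli's inequality, $1-\zeta_{t-1}/\zeta_t\le\theta_t/2$, that is, $2\zeta_{t-1}+\theta_t\zeta_t\ge2\zeta_t$. By construction,
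$$B_0=(2\zeta_0)^2C_0^{-1},\qquad B_t-B_{t-1}=(\theta_t\zeta_t)^2(C_t-C_{t-1})^{-1}.$$
Induction with (9) shows that $B_t\succeq(2\zeta_t)^2C_t^{-1}$. Therefore $B_{t-1}\succeq\zeta_t^2C_{t-1}^{-1}=a_tW_t^{-1}$.

Both $\bar g_{t-1}$ and $\bar g_t$ lie in the ball $2R_{t-1}\mathbb B$. On this ball, for $s<t$,
$$\nabla^2q_s\succeq\frac{R_{s-1}^2}{2\cdot5^{3/2}R_{t-1}^3}\operatorname{Cov}(\pi_s)+\frac{2\delta_s}{R_{s-1}^2}I\succeq\frac{2R_{s-1}^2}{45R_{t-1}^3}\Sigma_s,$$
where $\pi_s$ is the distribution returned in iteration $s$. The initial quadratic has Hessian $256I/M\succeq2C_0/R_{t-1}^3$. So the Hessian of $\Psi_{t-1}-\eta_{t-1}\omega$ is at least $2C_{t-1}/R_{t-1}^3=2a_tW_t$ on the ball. This gives the second claim.

**(c)** The bounds on $\delta_t$ follow from $4/(t+8)\le\theta_t\le1$. The upper bound on $W_t$ follows from $\Sigma_s\preceq(1+\kappa)I$ and the monotonicity of $R_s$. The lower bound says that $C_{t-1}\succeq R_{t-1}^2I$, which is clear for $t=1$. For $t\ge2$,
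$$C_{t-1}\succeq\tfrac1{45}a_{t-1}R_{t-2}\delta_{t-1}I\succeq\tfrac{16\kappa}{45}R_{t-2}^2I\succeq R_{t-1}^2I.\qquad∎$$

The next lemma bounds the cost of the tolerances. Put
$$\mathcal G=\sum_{t=1}^n\Big[\eta_{t-1}\frac{(R_t-R_{t-1})^2}M+\eta\,\omega(\bar g_t)\Big].$$

**Lemma 11.** *We have $10\sum_ta_t\delta_t\le400\kappa nM+\mathcal G$ and $\sum_ta_t\delta_tM/R_{t-1}^2=O(\kappa n^2)$.*

*Proof.* The definition of $\theta_t$ gives
$$a_t\delta_t\le32\kappa R_{t-1}+18\kappa a_t(R_{t-1}-R_{t-2})^2/R_{t-1}.\tag{14}$$
The last term vanishes for $t=1$, and $180\kappa a_t\le\eta_{t-2}$ for $t\ge2$. So ten times its sum is covered by the first part of $\mathcal G$.

Next, either $R_n=M$, or for some $s$ we have
$$R_n=\|\bar g_s\|=M+\sqrt{M\omega(\bar g_s)}\le\tfrac54M+\omega(\bar g_s).$$
Thus $320\kappa nR_n\le400\kappa nM+\eta\sum_t\omega(\bar g_t)$, which proves the first claim. The second follows from (14) and
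$$\sum_t\frac{M(R_{t-1}-R_{t-2})^2}{R_{t-1}^3}\le\sum_t\Big(\frac M{R_{t-2}}-\frac M{R_{t-1}}\Big)\le1.\qquad∎$$

### C.2 Proof of Theorem 2

By Lemma 10(c), Lemma 1 applies with $\Theta=O(\kappa n^2)$. The blocks submit their queries together, which gives the stated number of calls.

From now on $\Phi_t$, $\Psi_t$, $\omega$ and $\mathcal G$ denote sums over the blocks. We bound $V_t=\Phi_t(\bar x_t)+\Psi_t(\bar g_t)$ from both sides.

**Lower bound on $V_n$.** The affine terms added in iteration $t$ sum to $a_t\ell_t$, where
$$\ell_t(x,g)=\langle g-g_t,x-u_t\rangle-\langle g-d_t,x-x_t\rangle.$$
Write $W=W_t$, $\xi=x-\bar x_{t-1}$ and $\xi'=g-\bar g_{t-1}$. Let $e$ and $e'$ be the residual vectors in (3) and (7). The inequality $\pm\langle\alpha,\beta\rangle\ge-\frac14\|\alpha\mp W\beta\|^2_{W^{-1}}$ gives
$$\ell_t(x,g)\ge-\tfrac14\|\xi-W\xi'-e\|_{W^{-1}}^2-\tfrac14\|\xi+W\xi'-e'\|_{W^{-1}}^2\ge-\|\xi\|^2_{W^{-1}}-\|\xi'\|_W^2-4\Delta_t.$$
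The last step uses $\|\alpha-\beta\|^2\le2\|\alpha\|^2+2\|\beta\|^2$, the parallelogram law, (3) and (7).

Take $(x,g)=(\bar x_t,\bar g_t)$. Since $\bar x_{t-1}$ minimizes $\Phi_{t-1}$ over $\mathbb B^m$, we have $\Phi_{t-1}(\bar x_t)\ge\Phi_{t-1}(\bar x_{t-1})+\|\xi\|^2_{B_{t-1}}$. By this inequality, (13) and Lemma 10(b), the two negative squares are cancelled. Dropping the nonnegative terms $q_t$ and $\|\cdot\|^2_{\Sigma_t^{-1}}$ leaves
$$V_t\ge V_{t-1}-4a_t\Delta_t+\eta_{t-1}\sum_i\frac{(R_{t,i}-R_{t-1,i})^2}{M_i}+\eta\,\omega(\bar g_t).$$
Since $V_0=0$,
$$V_n\ge\mathcal G-4\sum_ta_t\Delta_t.\tag{15}$$

**Upper bound on $V_n$.** Let $x\in\mathcal P$ and let $g$ be arbitrary. In each block, (3) and (4) give
$$\langle g_t,u_t-x\rangle+\tfrac{45\delta_t}\kappa\|x-v_t\|^2_{\Sigma_t^{-1}}\le\mathtt{gap}(u_t;g_t)+\delta_t\le4\delta_t.$$
Bound $q_t$ by (6), and use $\|g_i\|^2\le2M_i^2+2M_i\omega_i(g_i)$ there and in $\Psi_0$. By the second claim of Lemma 11, and since $\eta_n=O(\kappa n^2)$,
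$$V_n\le\Phi_n(x)+\Psi_n(g)\le\sum_ta_t\langle d_t,x-x_t\rangle-T\min_{z\in S}\langle g,z-x_n^e\rangle+6\sum_ta_t\Delta_t+384\mu D^2+O(\kappa n^2)\,\omega(g).$$
Combining this with (15) and the first claim of Lemma 11 yields
$$\sum_ta_t\langle d_t,x_t-x\rangle+T\min_{z\in S}\langle g,z-x_n^e\rangle\le O(\kappa)\big[n\mu D^2+n^2\omega(g)\big].\tag{16}$$

**Passing to the Lagrangian.** Let $\tilde{\mathcal L}$ be $\mathcal L$ without the term $\delta_{\mathcal P}$. The definition of $y_t$ gives
$$\tilde{\mathcal L}(x_t,y)-\tilde{\mathcal L}(x_t,y_t)\le\frac{\|y-y_{t-1}\|^2-\|y-y_t\|^2}{2\gamma_t}.$$
Convexity and $\langle\nu_t,x_t-x\rangle\ge0$ give $\tilde{\mathcal L}(x_t,y_t)-\mathcal L(x,y_t)\le\langle d_t,x_t-x\rangle$. Add the two inequalities and sum with weights $a_t$, noting that $a_t/\gamma_t=n/\gamma$. By Jensen's inequality,
$$T\big[\tilde{\mathcal L}(x_n^e,y)-\mathcal L(x,y_n^e)\big]\le\sum_ta_t\langle d_t,x_t-x\rangle+\frac{n\|y-y_0\|^2}{2\gamma}.\tag{17}$$

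Finally, let $r=\hat x_n-x_n^e$. In (16) choose $g_i=\|\hat g_i\|\,r_i/\|r_i\|$, with $g_i=0$ if $r_i=0$. Then $\omega(g)\le\omega(\hat g)$. Since $\hat x_n$ is a blockwise projection,
$$\min_{z\in S}\langle g,z-x_n^e\rangle=\sum_i\|\hat g_i\|\,\|r_i\|\ge\langle\hat g,r\rangle\ge\mathcal L(\hat x_n,y)-\tilde{\mathcal L}(x_n^e,y).$$
Combine this with (16) and (17), and divide by $T\ge n^3/3$. In the original coordinates $\omega(\hat g)=\mu^{-1}\sum_i(\|\hat g_i\|-\mu D_i)_+^2$, so the theorem follows. ∎

## D The lower bound: proof of Theorem 5

### D.1 The instances

Put $N=n+2$ and $Q=32N$. We need two auxiliary objects.

The first is a set $\mathcal C$ of $cN^6$ unit vectors in $\mathbb R^r$ whose pairwise inner products are at most $1/128$ in absolute value. Here $c$ is a large absolute constant. Random sign vectors show that $r=O(\log N)$ is possible. For any $a\in\mathbb R^r$,
$$\#\{z\in\mathcal C:\langle a,z\rangle<-\|a\|/8\}\le128.\tag{18}$$
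Indeed, the sum of $j\ge1$ such vectors has squared norm larger than $j^2/64$ and at most $j+j^2/128$.

The second is a code. Let $s=\lceil7QN\ln|\mathcal C|\rceil$. Assign to every sequence in $\mathcal C$ of length less than $N$ a word in $\{1,\dots,Q\}^s$, so that the words of distinct sequences agree in at most $2s/Q$ positions. A random assignment works with positive probability: there are at most $|\mathcal C|^{2N}$ pairs, and by the Chernoff bound each fails with probability at most $e^{-s/(3Q)}$.

There are $m=NsQ=O(n^4\log n)$ blocks of dimension $k=2r+1$. They are indexed by triples $(t,j,l)$ with $t\le N$, $j\le s$ and $l\le Q$, and we call $t$ the *layer*. Fix a polytope $Z\subset\mathbb R^r$ that lies between the centered balls of radii $1/8$ and $1/4$. Let
$$P_0=\operatorname{conv}\big(\{0\}\cup(\{1\}\times Z\times Z)\big).$$

A *secret* is a sequence $\sigma=(z_1,\dots,z_{N-1})$ in $\mathcal C$. Fix $z_0\in\mathcal C$ once and for all, and put $z_N=0$. Block $(t,j,l)$ is *active* if the $j$-th letter of the word of $(z_1,\dots,z_{t-1})$ is $l$. Each layer has $s$ active blocks. Define $x^\sigma$ and $y^\sigma$ to be zero on inactive blocks, and on the active blocks of layer $t$ put
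$$x^\sigma_i=(1,z_{t-1},z_t),\qquad y_i^\sigma=(1,-2z_{t-1},z_t).$$
Let $Y$ be the convex hull of all the $y^\sigma$.

In the *long* instance for $\sigma$, each active block is $\operatorname{conv}(P_0\cup\{x_i^\sigma\})$ and each other block is $P_0$. We call $x_i^\sigma$ a *hidden point*. The *short* instance omits the hidden points of layer $N$. The oracle returns a hidden point only if it is strictly better than all of $P_0$, and otherwise follows a fixed rule for $P_0$.

All blocks have diameter at most $4$, so $D=4\sqrt m$. A fraction $1/Q$ of the blocks is active, so $G\le\sqrt{6m}\,Q^{-1/p}$. Hence
$$\frac s2=\frac m{64N^2}\ge\frac{GD}{640N^{2-1/p}}.\tag{19}$$

### D.2 The optimal values differ

In an active block, $\langle y_i^\sigma,\cdot\rangle\ge\min\{0,1-\frac24-\frac14\}=0$ on $P_0$. On a hidden point of a layer $t<N$ this function equals $1-2+1=0$. So the short instance has optimal value at least $H(y^\sigma)=0$.

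For the long instance we bound $\langle y^{\sigma'},x^\sigma\rangle$ for an arbitrary secret $\sigma'$. Let $t$ be the first index where the two secrets differ, with $t=N$ if they are equal.

- Layers before $t$ contribute $0$.
- In layer $t$ the active blocks coincide, and each contributes at most $-1+1/128$.
- In each later layer at most $2s/Q$ blocks are active for both secrets, and each contributes at most $4$.

The total is at most $-\frac{127}{128}s+\frac s4\le-\frac s2$. So the long instance has optimal value at most $F(x^\sigma)\le-s/2$.

An output with error less than $s/2$ therefore identifies the type of the instance. A dual output $y$ has $H(y)>-s/2$ exactly in the short case, and $H(y)$ is computed with one more call. A primal output $x$ has $\max_{y\in Y}\langle x,y\rangle<0$ exactly in the long case.

### D.3 The two types are hard to distinguish

Choose $\sigma$ uniformly, choose the type by a fair coin, and fix the random bits of the algorithm. Including the extra call, there are at most $N-1$ calls. Consider an auxiliary run in which call $j$ is answered as if only the hidden points of layers $1,\dots,j$ existed. This run does not depend on the type.

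The hidden points of layers up to $j-1$, including their locations, are determined by $z_1,\dots,z_{j-1}$. The $j$-th query of the auxiliary run is therefore determined by these vectors as well. For $t>j$ it is independent of $z_{t-1}$ and $z_t$.

Let $(\alpha,a,a')$ be the part of this query in a block of layer $t>j$. Its minimum over $P_0$ is at most $\alpha-(\|a\|+\|a'\|)/8$. The point $(1,z_{t-1},z_t)$ can be strictly better only if $\langle a,z_{t-1}\rangle<-\|a\|/8$ or $\langle a',z_t\rangle<-\|a'\|/8$. By (18) this has probability at most $256/|\mathcal C|$. The union bound over all calls and blocks is $256mN/|\mathcal C|$, which is at most $1/4$ when $c$ is large enough.

Outside this event, the real runs on both types coincide with the auxiliary run. The type is thus identified with probability at most $\frac12+\frac18$. So the error is at least $s/2$ with probability at least $3/8$ on average over the family, and hence on some member of it. Inequality (19) completes the proof. ∎
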